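\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{condone}{Condition H1}
\newtheorem*{condtwo}{Condition H2}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Wass}{\operatorname{Wass}_2}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\tC}{\widetilde{C}}

\title[A Short Proof for High-Order Langevin Monte Carlo]
{A Short Proof of the Mixing Time Bound for High-Order Langevin Monte Carlo Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
High-order Langevin algorithms sample from a strongly log-concave density by
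discretizing a diffusion whose noise reaches the position through a chain of
auxiliary variables. We give a short proof of the Wasserstein mixing time
$\widetilde O(d^{1/\cR}/\epsilon^{2/\cR})$ of Dang, G\"urb\"uzbalaban, Islam, Yao
and Zhu for the $P$-th order algorithm, where $\cR=4$ for $P=3$ and $\cR=2P-1$ for
$P\ge4$. The proof rests on one weighted norm, in which a stage of the scheme
multiplies the error by the square of the stepsize. It needs neither formulas nor
moment bounds for the iterates. We also show that the original statement is false
as printed, because rare excursions make the second moment explode. We therefore
add a restart on such excursions, which never occurs for quadratic potentials.
Started at the mode, the algorithms with and without restart agree with high
probability.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\textit{Langevin algorithms} produce approximate samples from a density
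proportional to $e^{-U}$ on $\R^d$ by simulating a diffusion that has this density
as its equilibrium. For strongly convex and smooth $U$, non-asymptotic guarantees
were first obtained for the \textit{overdamped} dynamics \cite{Dal17,DM19}. The
\textit{underdamped} dynamics adds a velocity, and its discretization reaches
accuracy $\epsilon$ in the $2$-Wasserstein distance after
$\widetilde O(d^{1/2}/\epsilon)$ steps \cite{CCBJ18}, where $\widetilde O$ hides
logarithms. With a \textit{third-order} dynamics, \cite{MMW21} lowered this to
$\widetilde O(d^{1/4}/\epsilon^{1/2})$ for ridge-separable potentials.

Monmarch\'e \cite{Mon23} proved that the dynamics of any order $P$ is contractive
at large friction. Dang, G\"urb\"uzbalaban, Islam, Yao and Zhu \cite{DGI25} then
introduced a $P$-th order Langevin Monte Carlo (LMC) algorithm, in which a step
consists of $P-1$ stages and $\nabla U$ is replaced by a Taylor polynomial. Their
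main result \cite[Theorem 2.19]{DGI25} is a mixing time of order
$\widetilde O(d^{1/\cR}/\epsilon^{2/\cR})$, where
\[
\cR=4\quad\text{if }P=3,\qquad \cR=2P-1\quad\text{if }P\ge4 .
\]
(The power of $\epsilon$ is misprinted there; see Remark~\ref{rem:compare}.) The
closest later work that we know of is \cite{MZLL25}. It studies a different
discretization of the same dynamics through a Picard map that gains one power of
the stepsize $\eta$ per iteration, and it does not recover the exponent $2P-1$.

This paper makes two contributions.
\begin{itemize}
\item We prove the bound for all $P\ge3$ at once, with the simplifications listed
in Table~\ref{table:1}. We compare each stage directly with the diffusion, and we
divide the error in a variable by $\eta^r$, where $r$ is its distance in the chain
from the variable on which the force acts. The bookkeeping over stages and
components then becomes one scalar recursion.
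\item We correct the statement. The Taylor polynomial grows superlinearly in
general, and the theorem as printed fails for every $P\ge3$, already for
$U(\theta)=\theta^2-\cos\theta$ (Appendix~\ref{app:counter}). We obtain the full
rate, from any initial point, by restarting the chain when it leaves a large ball,
and we bound the probability that this happens.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Task & In \cite{DGI25} & Here\\
\hline
One-step error & four families of bounds, double induction & recursion \eqref{eq:sweep}\\
\hline
Stability & formulas for all stages, moment bounds & absorbed by the contraction\\
\hline
Taylor error & high moments of the iterates & moments of the target\\
\hline
\end{tabular}
\medskip
\caption{The ingredients of the two arguments.}\label{table:1}
\end{table}

Several ideas come from earlier work. The stages form a Gauss--Seidel waveform
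relaxation, and the accuracy gained per sweep by such methods for ordinary
differential equations was studied by Juang \cite{Jua90}. Our weights are analogous
to the diagonal scaling behind Young's comparison of the Gauss--Seidel and Jacobi
iterations \cite{You54}. The passage from local to global error is mean-square
analysis for contractive diffusions \cite{LWME19}, with state-dependent local
errors as in \cite{LZT22}. Measuring errors under the target appears in
\cite{SZ21}. Moment explosion for explicit schemes with superlinear drift was
established in \cite{HJK11}, and discarding paths that leave a large ball was
proposed in \cite{MT05}. We prove every estimate of this kind that we need.

Section~\ref{sec:main} contains the theorem, the scheme and the proof, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:contraction} gives a
short derivation of the continuous-time contraction. Appendix~\ref{app:counter}
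contains the counterexample, which the proof does not use.

\section{Main Results}\label{sec:main}

Let $P\ge3$ and $n=P-1$. A state is $x=(v_0,v_1,\dots,v_n)\in\R^{Pd}$, where
$v_0=\theta$ is the position. Given a friction $\gamma>0$ and a standard Brownian
motion $B$ in $\R^d$, the $P$-th order Langevin dynamics is
\begin{equation}\label{eq:sde}
\begin{aligned}
dv_0&=v_1\,dt,\\
dv_1&=(-\nabla U(v_0)+\gamma v_2)\,dt,\\
dv_i&=\gamma(-v_{i-1}+v_{i+1})\,dt,\qquad 2\le i\le n-1,\\
dv_n&=-\gamma(v_{n-1}+v_n)\,dt+\sqrt{2\gamma}\,dB_t .
\end{aligned}
\end{equation}
Its invariant measure is $\mu\propto e^{-\mathcal H}$, with
$\mathcal H(x)=U(v_0)+\frac12\sum_{i\ge1}|v_i|^2$.

\begin{condone}
$U\in\mathcal C^2(\R^d)$ and $mI_d\le\nabla^2U\le LI_d$, with $m>0$.
\end{condone}

As in the proofs of \cite{DGI25}, the origin is placed at the minimizer of $U$.
Let $J_b$ be the Jacobian of the drift of \eqref{eq:sde}. Under Condition H1 and
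for $\gamma\ge\gamma_0(L,P)$, there are $\rho>0$ and a positive definite
$M=M_0\otimes I_d$, with $\rho$ and $M_0$ depending only on $m,L,\gamma,P$, such
that
\begin{equation}\label{eq:contraction}
MJ_b+J_b^\top M\le-2\rho M\qquad\text{everywhere}.
\end{equation}
This is \cite[Theorem 9]{Mon23}, which is also the starting point of \cite{DGI25}.
We fix any $\gamma,M,\rho$ with these properties. One may take those used in
\cite{DGI25}, or those constructed in Appendix~\ref{app:contraction}. Write
$|x|_M=(x^\top Mx)^{1/2}$, and rescale $M$ so that
\[
|x|\le|x|_M\le K|x|
\]
with $K$ independent of $d$. By \eqref{eq:contraction}, two solutions of
\eqref{eq:sde} driven by the same $B$ satisfy
\begin{equation}\label{eq:sync}
|X(t)-Y(t)|_M\le e^{-\rho t}|X(0)-Y(0)|_M .
\end{equation}

The second hypothesis of \cite{DGI25} contains a dimension-free constant $\tC_1$
whose value is not specified there. We take $\tC_1=512K^2P/\min\{m,1\}$.

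\begin{condtwo}
For the given stepsize $\eta$, there is an integer $\alpha\ge3$ such that
$U\in\mathcal C^\alpha$ and
$L_\alpha:=\sup_\theta\|\nabla^\alpha U(\theta)\|_{\mathrm{op}}$ satisfies
\[
\Big(\frac{L_\alpha}{\alpha!}\Big)^2\tC_1^{\,\alpha}(d+2\alpha)^\alpha
\le c\,d\,\eta^{\cR},
\]
where $c>0$ does not depend on $d$.
\end{condtwo}

Requiring $\alpha\ge3$ loses nothing: since $L_1=\infty$ and $L_2\ge m$, the
inequality fails for $\alpha\le2$ when $\eta$ is small. Let $g$ be the Taylor
polynomial of $\nabla U$ at the origin, of degree $\alpha-1$ or $\alpha-2$ (both
conventions occur in \cite{DGI25}), and define
\[
\omega(s)=\frac{2L_\alpha}{(\alpha-1)!}\,(2s)^{\alpha-2},\qquad s\ge0 .
\]
Taylor's theorem gives
$|g(y)-\nabla U(y)|\le2L_\alpha|y|^{\alpha-1}/(\alpha-1)!$, so that
\begin{equation}\label{eq:taylor}
|g(y)-\nabla U(y)|\le2s\,\omega(s)\qquad\text{whenever }|y|\le2s .
\end{equation}

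\subsection{$P$-th order Langevin Monte Carlo algorithm}

Let $\Psi_k$ be the random one-step map of \cite{DGI25} on the interval
$[k\eta,(k+1)\eta]$, recalled in Section~\ref{sec:scheme}. The \emph{original
algorithm} is $x^{(k+1)}=\Psi_k(x^{(k)})$. The \emph{algorithm with restart} is
\begin{equation}\label{eq:algo}
x^{(k+1)}=\Psi_k\big(\hat x^{(k)}\big),\qquad
\hat x:=\begin{cases}x&\text{if }\omega(|x|)\le\eta,\\0&\text{otherwise.}\end{cases}
\end{equation}

Fix $h\in(0,2\rho)$. In this section, a \emph{constant} is a positive number that
depends only on $m,L,\gamma,P,c,h$, and not on $d,\eta,\alpha,k$ or $x^{(0)}$. The
letter $C$ denotes a constant that may change from line to line.

\begin{theorem}\label{thm:main}
There are constants $\eta_*,\tC_3,\tC_4$ with the following property. Let
$\epsilon>0$ be such that $\eta_0:=(\epsilon^2/(2\tC_3d))^{1/\cR}\le\eta_*$. Take
$\eta=\eta_0$, and assume Conditions H1 and H2.
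\begin{enumerate}
\item[(a)] For every $x^{(0)}\in\R^{Pd}$, the iterates \eqref{eq:algo} satisfy
$\Wass(\Law(x^{(k)}),\mu)\le\epsilon$ for all $k\ge k^*$, where
\[
k^*=\log\bigg(\frac{2\tC_4\,\E_{Z\sim\mu}|Z-x^{(0)}|^2}{\epsilon^2}\bigg)
\frac{(2\tC_3)^{1/\cR}}{h}\,\frac{d^{1/\cR}}{\epsilon^{2/\cR}}-1 .
\]
\item[(b)] If $U$ is quadratic, then \eqref{eq:algo} is the original algorithm. For
general $U$, suppose that $\omega(4K|x^{(0)}|)\le\eta$, as is the case for
$x^{(0)}=0$. Then the first $k$ iterates of the two algorithms coincide with
probability at least $1-Ck\eta^{\cR}$.
\end{enumerate}
\end{theorem}

For $k=\lceil k^*\rceil$, the exceptional probability in (b) is
$\widetilde O(\eta^{\cR-1})$.

\begin{remark}\label{rem:compare}
Apart from the restart, part (a) is \cite[Theorem 2.19]{DGI25} with two misprints
corrected. The power $\epsilon^{1/(2\cR)}$ printed there should be
$\epsilon^{2/\cR}$. This is what its proof yields and what its fourth-order case
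\cite[Theorem 2.9]{DGI25} states; with the printed power, the simulated time
$k^*\eta_0$ would tend to zero with $\epsilon$. Also, $\eta_0$ is printed with
$\tC_1$, while its proof uses $\tC_3$. The free parameter $a$ of that theorem
amounts to the choice of $h$. Our threshold $\eta_*$ may be smaller than the one
given there, which is at most $1/h$. If $\eta_*<\eta_0\le1/h$, then
Proposition~\ref{prop:global} with stepsize $\eta_*$ and a larger $c$ still
applies, and gives accuracy $C\epsilon$ within the same order of steps.
\end{remark}

\subsection{The discretization scheme}\label{sec:scheme}

We describe $\Psi_0$. The map $\Psi_k$ is obtained by using
$B_{k\eta+t}-B_{k\eta}$ in place of $B_t$. Given $x$, stage $j$ is a path
$(v_0^j,\dots,v_n^j)$ on $[0,\eta]$ that starts at $x$. Stage $0$ is the constant
path. For $1\le j\le n$, solve in the order shown
\begin{equation}\label{eq:scheme}
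\begin{aligned}
dv_1^j&=\mathbf 1_{\{j\ge2\}}\big(-g(v_0^{j-1})+\gamma v_2^{j-1}\big)\,dt,\\
dv_0^j&=v_1^j\,dt,\\
dv_i^j&=\gamma\big(-v_{i-1}^j+v_{i+1}^{j-1}\big)\,dt,\qquad 2\le i\le n-1,\\
dv_n^j&=-\gamma\big(v_{n-1}^j+v_n^j\big)\,dt+\sqrt{2\gamma}\,dB_t .
\end{aligned}
\end{equation}
Then $\Psi_0(x)$ is the value of stage $n$ at time $\eta$.

\subsection{Proofs}

We assume Conditions H1 and H2 and $\eta\le\eta_*$, where
$\eta_*\le\min\{1,1/h\}$ is a sufficiently small constant. We first check that
$g$ is evaluated only where \eqref{eq:taylor} controls it.

\begin{lemma}\label{lem:ball}
The paths $v_0^j$ with $j\le n-1$ do not depend on $B$. If $\omega(|x|)\le\eta$,
they are bounded by $2|x|$.
\end{lemma}

\begin{proof}
By inspection of \eqref{eq:scheme}, the components $v_i^j$ with
$\max\{i,1\}+j\le n$ form a closed subsystem in which $B$ does not appear. Each
member is its initial value plus the integral of a function of earlier members.
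Suppose that the earlier members are bounded by $2|x|$. By \eqref{eq:taylor},
$|g(y)|\le2(L+1)|x|$ for $|y|\le2|x|$, so the integrand is at most $C|x|$. The new
member is then at most $(1+C\eta)|x|\le2|x|$.
\end{proof}

In particular $\Psi_0(x)$ is affine in $B$, so a step of either algorithm is a
Gaussian draw. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:local}
Let $Y$ solve \eqref{eq:sde} with $Y(0)=x$, and let
$\xi=\eta^{-1/2}\sup_{t\le\eta}|B_t|$. If $\omega(|x|)\le\eta$, then almost surely
\[
|\Psi_0(x)-Y(\eta)|\le C\eta\Big(\eta^{\cR/2}(|x|+\xi)+|x|\,\omega(|x|)\Big).
\]
\end{lemma}

\begin{proof}
Put $N=|x|+\xi$ and $\delta=2|x|\,\omega(|x|)$, and define the weighted errors
\[
u_i^j=\eta^{-|i-1|}\sup_{t\le\eta}|v_i^j(t)-Y_i(t)|,\qquad
E_j=\max_{0\le i\le n}u_i^j .
\]
The drift of \eqref{eq:sde} is $C$-Lipschitz and vanishes at $0$, so Gr\"onwall's
inequality gives $\sup_{t\le\eta}|Y(t)|\le CN$. Hence $Y$ moves by at most
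$C\eta^{1/2}N$, and $Y_1$, whose equation has no noise, by at most $C\eta N$. Since
stage $0$ and $v_1^1$ are constant,
\begin{equation}\label{eq:start}
E_0\le C\eta^{3/2-n}N,\qquad u_1^1\le C\eta N .
\end{equation}

Now subtract \eqref{eq:sde} from \eqref{eq:scheme}. The noise cancels, and
integration gives, for $j\ge1$,
\[
u_0^j\le u_1^j,\qquad
u_i^j\le\gamma u_{i-1}^j+\gamma\eta^2u_{i+1}^{j-1}\quad(2\le i\le n-1),\qquad
u_n^j\le\gamma u_{n-1}^j .
\]
The last inequality uses variation of constants and $e^{-\gamma t}\le1$. The
middle range of $i$ is empty when $P=3$, so
\begin{equation}\label{eq:chain}
E_j\le Cu_1^j+\mathbf 1_{\{P\ge4\}}C\eta^2E_{j-1}.
\end{equation}
For $2\le j\le n$, Lemma~\ref{lem:ball} and \eqref{eq:taylor} give
$|g(v_0^{j-1})-\nabla U(v_0^{j-1})|\le\delta$. Therefore
$u_1^j\le\eta^2(Lu_0^{j-1}+\gamma u_2^{j-1})+\eta\delta$, and \eqref{eq:chain}
becomes
\begin{equation}\label{eq:sweep}
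E_j\le C\eta^2E_{j-1}+C\eta\delta,\qquad 2\le j\le n .
\end{equation}
Thus $|\Psi_0(x)-Y(\eta)|\le CE_n\le C\eta^{2n-2}E_1+C\eta\delta$. By
\eqref{eq:start} and \eqref{eq:chain}, $E_1\le C\eta N$ if $P=3$, and
$E_1\le C\eta^{7/2-n}N$ if $P\ge4$. The resulting powers of $\eta$ are $3$ and
$n+\frac32$, which equal $1+\cR/2$ in both cases.
\end{proof}

The inequality in Condition H2 is used only in the following fact about $\mu$. We
write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\begin{lemma}\label{lem:target}
Let $Z\sim\mu$ and $s=4K|Z|$. Then $\|s\|_8\le C\sqrt d$, and both
$\|\omega(s)\|_8$ and $\omega(\sqrt d)$ are at most $\sqrt c\,\eta^{\cR/2}$.
\end{lemma}

\begin{proof}
Let $m_1=\min\{m,1\}$, so that $x\cdot\nabla\mathcal H(x)\ge m_1|x|^2$. For
$p\ge2$, integration by parts gives
\[
m_1\E|Z|^p\le\E\big[|Z|^{p-2}Z\cdot\nabla\mathcal H(Z)\big]=(Pd+p-2)\,\E|Z|^{p-2},
\]
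and so $\|Z\|_p^2\le(Pd+p)/m_1$. This proves the first claim. It also shows that
$\|s\|_{8\alpha}\le A:=\frac14(\tC_1(d+2\alpha))^{1/2}$. Since $\sqrt d\le A$ and
$\omega$ is a monomial of degree $\alpha-2$, the other two quantities are at most
\[
\omega(A)=\frac{\alpha}{2^{\alpha+1}A^2}\cdot\frac{L_\alpha}{\alpha!}(4A)^\alpha
\le\frac1d\sqrt{cd}\,\eta^{\cR/2}\le\sqrt c\,\eta^{\cR/2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:global}
Let $X$ solve \eqref{eq:sde} with $X(0)=Z\sim\mu$ independent of $B$. There are
constants $\tC_3,\tC_4$ such that the iterates \eqref{eq:algo} satisfy, for all
$k\ge0$,
\[
\E|x^{(k)}-X(k\eta)|^2\le\tC_3\,d\,\eta^{\cR}+\tC_4\,e^{-(k+1)h\eta}\,\E|Z-x^{(0)}|^2 .
\]
\end{proposition}

\begin{proof}
Write $X_k=X(k\eta)$, which has law $\mu$, and set
\[
s_k=4K|X_k|,\qquad D_k=|x^{(k)}-X_k|_M,\qquad \hat D_k=|\hat x^{(k)}-X_k|_M .
\]
Since $|X_k|_M\le s_k/4$, the triangle inequality shows that
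\begin{equation}\label{eq:far}
|y|>s_k\quad\Longrightarrow\quad|y-X_k|_M\ge|y|/2\ge|X_k|_M .
\end{equation}

\textbf{Step 1: the restart.} We claim that
\begin{equation}\label{eq:restart}
\hat D_k\le D_k+s_k\big(\omega(s_k)/\eta\big)^3 .
\end{equation}
We may assume that $\omega(|x^{(k)}|)>\eta$, so that $\hat D_k=|X_k|_M\le s_k$. If
$\omega(s_k)>\eta$, the claim follows. Otherwise $|x^{(k)}|>s_k$, and
\eqref{eq:far} gives $\hat D_k\le D_k$.

\textbf{Step 2: one step.} Let $r=|\hat x^{(k)}|$, so that $\omega(r)\le\eta$. By
\eqref{eq:far}, either $r\le s_k$ or $r\le2\hat D_k$. In both cases
\[
r\big(\eta^{\cR/2}+\omega(r)\big)\le s_k\big(\eta^{\cR/2}+\omega(s_k)\big)+4\eta\hat D_k .
\]
Compare $X_{k+1}$ and $x^{(k+1)}$ with the solution of \eqref{eq:sde} started from
$\hat x^{(k)}$ at time $k\eta$. Use \eqref{eq:sync} for the former and
Lemma~\ref{lem:local} for the latter. With
$\xi_k=\eta^{-1/2}\sup_{t\le\eta}|B_{k\eta+t}-B_{k\eta}|$, we get
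\[
D_{k+1}\le\big(e^{-\rho\eta}+C\eta^2\big)\hat D_k
+C\eta\Big(\eta^{\cR/2}(s_k+\xi_k)+s_k\,\omega(s_k)\Big).
\]
As $h<2\rho$, we have $e^{-\rho\eta}+C\eta^2\le e^{-h\eta/2}$ for $\eta\le\eta_*$.
Together with \eqref{eq:restart}, this gives
\[
D_{k+1}\le e^{-h\eta/2}D_k+C\eta\zeta_k,\qquad
\zeta_k:=\eta^{\cR/2}(s_k+\xi_k)+s_k\,\omega(s_k)+\eta^{-4}s_k\,\omega(s_k)^3 .
\]

\textbf{Step 3: summation.} The variable $\zeta_k$ does not involve the iterates.
Doob's inequality gives $\|\xi_k\|_2\le2\sqrt d$. By H\"older's inequality,
Lemma~\ref{lem:target} and $3\cR/2-4\ge\cR/2$, we obtain
$\|\zeta_k\|_2\le C\sqrt d\,\eta^{\cR/2}$. Iterating the recursion, with
$S_k=C\eta\sum_{i<k}e^{-(k-1-i)h\eta/2}\zeta_i$, yields
\begin{equation}\label{eq:pathwise}
D_k\le e^{-kh\eta/2}D_0+S_k,\qquad\|S_k\|_2\le C\sqrt d\,\eta^{\cR/2}.
\end{equation}
Square and take expectations. Since $D_0\le K|Z-x^{(0)}|$ and $h\eta\le1$, the
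result follows with $\tC_4=2eK^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) For $\eta=\eta_0$ and $k\ge k^*$, each of the two terms in
Proposition~\ref{prop:global} is at most $\epsilon^2/2$, and $X(k\eta)\sim\mu$.

(b) If $U$ is quadratic, then $\omega\equiv0$. In general, the first $k$ iterates
coincide unless $\omega(|x^{(i)}|)>\eta$ for some $i<k$. By \eqref{eq:pathwise},
\[
|x^{(i)}|\le|X_i|+K|X_0|+K|x^{(0)}|+S_i\le\max\big\{s_i,\,s_0,\,4K|x^{(0)}|,\,4S_i\big\}.
\]
We have $\omega(4K|x^{(0)}|)\le\eta$ by assumption, and $\omega(\sqrt d)\le\eta$ by
Lemma~\ref{lem:target} since $\eta_*$ is small. So a restart at step $i$ requires
$\omega(s_i)>\eta$, $\omega(s_0)>\eta$ or $4S_i>\sqrt d$. By Markov's inequality,
Lemma~\ref{lem:target} and \eqref{eq:pathwise}, these events have total probability
at most $2c^4\eta^{4\cR-8}+C\eta^{\cR}\le C\eta^{\cR}$. Sum over $i<k$.
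\end{proof}

\begin{remark}\label{rem:exact}
If \eqref{eq:scheme} is run with $g=\nabla U$, then \eqref{eq:taylor} holds with
$\omega\equiv0$. The same proof then gives part (a) under Condition H1 alone, with
no restart.
\end{remark}

\begin{remark}\label{rem:P3}
The case $P=3$ is exceptional only because $v_1$ is frozen in stage~$1$. If the
indicator in \eqref{eq:scheme} is deleted, then Lemma~\ref{lem:ball} is unchanged
and \eqref{eq:sweep} also holds for $j=1$. Hence
$E_n\le C\eta^{n+3/2}N+C\eta\delta$. For this variant, Theorem~\ref{thm:main} holds
for $P=3$ with $\cR=5$, provided that Condition H2 is read with the same value.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The exponent $\cR$ in the mixing time of the $P$-th order LMC algorithm comes from
the recursion \eqref{eq:sweep}, in which each stage gains a factor $\eta^2$.
Contraction of the diffusion turns this into a bound that is uniform in time, using
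only moments of the target and of Brownian motion. With a Taylor force, a bound in
$\Wass_2$ requires some control of rare excursions, and a restart provides it with
no loss in the rate.

\appendix

\section{Contraction of the Continuous-Time Dynamics}\label{app:contraction}

We derive \eqref{eq:contraction} for large friction. The quadratic form is of the
type used in \cite{Mon23}, with a Lyapunov equation in place of the Jordan
decomposition in \cite{DGI25}.

Let $T$ be the $n\times n$ matrix with $T_{i+1,i}=1$, $T_{i,i+1}=-1$, $T_{nn}=1$
and all other entries zero. The linear part of the drift of $v=(v_1,\dots,v_n)$ is
$-\gamma(T\otimes I_d)v$. If $Tz=\lambda z$, then
$\operatorname{Re}(\lambda)|z|^2=|z_n|^2$. Moreover $z_n=0$ forces $z=0$, as one
sees by reading the rows from the bottom. So all eigenvalues of $T$ have positive
real part, and $H=2\int_0^\infty e^{-tT^\top}e^{-tT}dt$ is positive definite with
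$HT+T^\top H=2I_n$. Define
\[
|x|_M^2=\Big|\gamma\theta+\sum_{i=1}^nv_i\Big|^2+\sum_{i,l=1}^nH_{il}\,v_i\cdot v_l .
\]
Let $Q$ be the Hessian of $U$ that appears in $J_b$. The column sums of $T$ are
$1,0,\dots,0$, so along $\dot x=J_bx$ the vector $\gamma\theta+\sum_{i\ge1}v_i$ has
derivative $-Q\theta$. With $w_i=1+H_{1i}$, it follows that
\[
x^\top MJ_bx=-\gamma\big(\theta\cdot Q\theta+|v|^2\big)-\sum_{i=1}^nw_i\,v_i\cdot Q\theta .
\]
Since $|Q\theta|^2\le L\,\theta\cdot Q\theta$, the last sum is at most
$\frac12|w|\sqrt L\,(\theta\cdot Q\theta+|v|^2)$ in absolute value. For
$\gamma\ge|w|\sqrt L$ we obtain $x^\top MJ_bx\le-\frac\gamma2\min\{m,1\}|x|^2$. This
gives \eqref{eq:contraction} with
$\rho=\gamma\min\{m,1\}/(2\|M\|_{\mathrm{op}})$.

\section{Divergence of the Algorithm without Restart}\label{app:counter}

The moment bound in \cite[Lemma C.4]{DGI25} is derived from a representation of the
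update with a uniformly bounded coefficient matrix. Such a representation is not
available when $g$ is nonlinear. The next result, in the spirit of \cite{HJK11},
shows that no other argument can close this gap.

Take $d=1$ and $U(\theta)=\theta^2-\cos\theta$. Condition H1 holds with $m=1$ and
$L=3$, and $L_\alpha=1$ for $\alpha\ge3$. Whatever the values of $c$ and $\tC_1$,
Condition H2 holds for each $\eta$ once $\alpha$ is large. The least admissible
$\alpha$ tends to infinity as $\eta\to0$.

\begin{proposition}\label{prop:counter}
Fix $P\ge3$ and $\gamma>0$, and run the original algorithm for this $U$ from
$x^{(0)}=0$. As $\eta\to0$, $\E|\theta^{(k)}|^2\to\infty$, and hence
$\Wass(\Law(x^{(k)}),\mu)\to\infty$, uniformly over admissible $\alpha$ and
$k\ge\eta^{-1/4}$.
\end{proposition}

For small $\epsilon$ we have $k^*\ge\eta_0^{-1/4}$, with either the printed or the
corrected power of $\epsilon$. So the proposition rules out both statements for the
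original algorithm.

\begin{proof}
For small $\eta$, the polynomial $g$ has degree $q\ge5$ and leading coefficient
$a=\pm1/q!$. Let $G=B_\eta/\sqrt\eta$. Condition on the bridge
$(B_t-tG/\sqrt\eta)_{t\le\eta}$ and on the increments of $B$ after time $\eta$.
Then $G$ is still standard normal, and $x^{(k)}$ is a polynomial in $G$. Put
$p_k=q^{(n-1)(k-1)}$ and $\tau=\eta/(nq)$. We claim that, for $k\ge1$, $x^{(k)}$ has
degree at most $p_k$, and that the coefficients $\beta_k$ and $\beta_k'$ of
$G^{p_k}$ in $\theta^{(k)}$ and $v_1^{(k)}$ satisfy
\begin{equation}\label{eq:lead}
\beta_k\beta_k'>0,\qquad\tau|\beta_k|\ge(\tau\eta^P)^{p_k}.
\end{equation}

In the first step the closed subsystem in the proof of Lemma~\ref{lem:ball}
vanishes. Hence $x^{(1)}$ is affine in $G$, and
$dv_{n+1-j}^j=\gamma v_{n+2-j}^{j-1}\,dt$ for $2\le j\le n$. For small $\eta$, the
coefficient of $G$ in $v_n^1(t)$ is
$\sqrt{2\gamma/\eta}\int_0^te^{-\gamma u}du\ge t\sqrt{\gamma/\eta}$. Repeated
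integration gives $\beta_1'>0$ and
$\beta_1\ge\gamma^{n-1/2}\eta^{P-1/2}/P!\ge\eta^P$.

Assume the claim for $k$. In the next step, stage $j\ge1$ has degree at most
$p_kq^{j-1}$. Let $f_j(t)$ be the coefficient of this power of $G$ in $v_0^j(t)$.
The corresponding coefficient in $v_1^j(t)$ is $f_j'(t)$, and \eqref{eq:scheme}
gives
\[
f_1(t)=\beta_k+t\beta_k',\qquad
f_j(t)=-a\int_0^t(t-u)f_{j-1}(u)^q\,du\quad(2\le j\le n).
\]
By induction, $f_j$ and $f_j'$ have the same constant sign on $(0,\eta]$, so
$|f_j|$ increases. Let $t_j=j\eta/n$, and keep only the part of the integral over
$[t_{j-1},t_j]$. Since $2\,q!\le q^{q-1}$, we get
\[
\tau|f_j(t_j)|\ge\tau\,\frac{(\eta/n)^2}{2\,q!}\,|f_{j-1}(t_{j-1})|^q
\ge\big(\tau|f_{j-1}(t_{j-1})|\big)^q .
\]
As $|f_1|\ge|\beta_k|$, $\beta_{k+1}=f_n(\eta)$ and $\beta_{k+1}'=f_n'(\eta)$, this
proves \eqref{eq:lead} for $k+1$.

By orthogonality of the Hermite polynomials, a polynomial in $G$ of degree $p$ with
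leading coefficient $\beta$ has second moment at least
$\beta^2p!\ge\beta^2(p/e)^p$. Therefore
\[
\E|\theta^{(k)}|^2\ge\big(\tau^2\eta^{2P}p_k/e\big)^{p_k}.
\]
For $k\ge3$ we have $\tau^2\eta^{2P}p_k\ge n^{-2}\eta^{2P+2}\,5^{k-3}$, and this
tends to infinity uniformly over $k\ge\eta^{-1/4}$.
\end{proof}

\end{document}
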